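# A Hit Sequence for Expected Shortfall: Stand-Alone Elicitation, Regression and Backtesting in the Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Shortfall (ES) is not elicitable on general classes of distributions, and is therefore estimated and backtested together with the Value at Risk (VaR). This paper shows that the obstruction disappears in the tail. We construct one explicit function $h$ such that $\mathbb E\,h(L/\mathrm{ES}_\tau)=\tau$ for every loss $L$ with a Pareto tail beyond its VaR, whatever the scale, the tail index $\alpha>1$ and the body of the distribution. On this class, the ES alone has an essentially unique identification function and is elicited by a convex loss. As $\tau\to0$, the same loss elicits the ES asymptotically throughout the Gumbel and finite-mean Fréchet domains of attraction. We obtain an ES regression without a quantile equation, and backtests which need only ES forecasts and allow the tail index to move in an arbitrary, unobserved way. The backtests attain the minimax rate under tail misspecification and the local power envelope. We also characterize the averages of tail quantiles which have such a hit function.

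## 1. Introduction

Under the revised Basel framework, capital for market risk rests on forecasts of the Expected Shortfall (ES), the mean loss beyond the Value at Risk (VaR) at tail probability $\tau=2.5\%$. A VaR forecast is easy to check. The indicator that the loss exceeds it, called the hit, has conditional mean $\tau$ under any dynamics. The ES, by contrast, is neither elicitable nor identifiable on rich classes of distributions (Weber, 2006; Gneiting, 2011). It acquires these properties jointly with the VaR (Fissler and Ziegel, 2016), as do other tail risk measures (Fissler et al., 2024). Most ES backtests thus ask for VaR forecasts as well (McNeil and Frey, 2000; Nolde and Ziegel, 2017; Wang et al., 2026).

Bayer and Dimitriadis (2022) call a backtest *strict* if it uses only ES forecasts and realized outcomes. They name two obstacles to such tests: the ES has no hit sequence, and an ES regression cannot be estimated on its own. Existing strict procedures work around these obstacles by reconstructing the unreported quantile. The Strict ESR test of Bayer and Dimitriadis takes it to be affine in the ES forecast. Moldenhauer and Pitera (2019) treat the tail of the forecast errors as i.i.d. Wang and Yu (2026) obtain anytime-valid tests by minimizing over a fixed family of candidate VaR paths, such as those of an AR-GARCH model. None of these covers a forecaster who correctly tracks changes in the shape of the tail that the tester cannot reproduce.

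In this paper, we remove both obstacles for the standard model of heavy tails. Suppose that $L$ has a Pareto tail of index $\alpha>1$ beyond its VaR. We find a single increasing function $h$, depending on neither $\alpha$ nor $\tau$, such that for all $r\ge\mathrm{VaR}_\tau$,
$$\mathbb E\,h(L/r)=\tau\Big(\frac{\mathrm{ES}_\tau}{r}\Big)^{\alpha},\qquad\text{just as}\qquad \mathbb P(L/r>1)=\tau\Big(\frac{\mathrm{VaR}_\tau}{r}\Big)^{\alpha}.$$
The function $h$ is therefore to the ES what the hit is to the VaR. It yields an identification function and a convex, strictly consistent loss for the ES alone. This does not contradict the impossibility theorems, which rely on mixtures, because a mixture of Pareto tails with different indices is not a Pareto tail.

The identity reaches well beyond exact Pareto tails. As $\tau\to0$, the expected hit at the true ES is asymptotically $\tau$ for every continuous distribution with positive right endpoint and extreme value index in $[0,1)$. These include the normal, lognormal and finite-mean Student laws. At fixed $\tau$, we determine the sign of the error on two nonparametric classes. We then develop a stand-alone ES regression and three strict backtests. For $T$ observations whose tails are within distance $\delta$ of Pareto, the smallest underestimation that a strict backtest can detect uniformly is of order $\delta+(T\tau)^{-1/2}$, and one of our tests attains this order. Another is locally most powerful when the tail index is hidden and random.

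Several ingredients have precedents. For a *known* tail index, the ES is a quantile at a modified level. Li and Wang (2023) study this conversion and find the factor $(\alpha/(\alpha-1))^\alpha$ for Pareto tails and $e$ for exponential tails. The conversion from extreme expectiles also depends on $\alpha$ (Bellini et al., 2014). Our step is to eliminate $\alpha$ by writing this factor as a Mellin transform, a classical device in unbiased estimation (Tate, 1959). The integral representation we use is the Stieltjes representation of $(1+1/x)^{x+1}-e$ due to Alzer and Berg (2002). Functionals defined by an equation $\mathbb E\,h(L/r)=\text{const}$ are Orlicz premia, whose elicitability is studied by Aygün et al. (2023). To our knowledge, it has not been observed that one of them equals the ES for all tail indices at once.

Section 2 contains the theory, Section 3 a numerical illustration, and Section 4 concludes. Proofs are collected in Appendices A and B.

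## 2. Theory

### 2.1. Setup and Notation

We work with losses, that is, negative returns. All distribution functions $F$ are continuous with $0<\mathbb E L^+<\infty$, and $\bar F=1-F$. For $\tau\in(0,1)$, let
$$v=\mathrm{VaR}_\tau(F)=\sup\{x:\bar F(x)\ge\tau\},\qquad \mathrm{ES}_\tau(F)=v+\frac1\tau\int_v^\infty\bar F(x)\,dx .$$
In the dynamic setting, $L_1,\dots,L_T$ is adapted to the forecaster's filtration $(\mathcal F_t)$, which may contain information that the tester never sees. We write $F_t$, $\mathbb E_t$ and $\mathrm{ES}_t$ for the distribution of $L_t$, the expectation and the ES given $\mathcal F_{t-1}$. The ES forecast $r_t>0$ is $\mathcal F_{t-1}$-measurable. A *strict backtest* is a test based only on $(L_t,r_t)_{t\le T}$.

A function $V(r,y)$ is an *identification function* for the ES on a class of distributions if $\mathbb E\,V(r,L)=0$ at $r=\mathrm{ES}_\tau(F)$ for each $F$ in the class. It is *strict* if there is no other zero. A loss $S(r,y)$ is *strictly consistent* if $\mathbb E\,S(r,L)$ is uniquely minimized at $r=\mathrm{ES}_\tau(F)$. The ES is *identifiable* if it has a strict identification function, and *elicitable* if it has a strictly consistent loss.

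**Definition 2.1.** For $\alpha>1$, the class $\mathcal P_\alpha$ consists of all $F$ such that, for some $v>0$, we have $\bar F(x)=\tau(v/x)^\alpha$ for all $x\ge v$. We set $\mathcal P=\bigcup_{\alpha>1}\mathcal P_\alpha$.

The mass $1-\tau$ below the VaR is unrestricted. On $\mathcal P_\alpha$ we have $\mathrm{ES}_\tau=v\alpha/(\alpha-1)$, so on $\mathcal P$ the ratio of VaR to ES takes every value in $(0,1)$. Throughout, $X_\alpha$ denotes a variable with $\mathbb P(X_\alpha>x)=x^{-\alpha}$ for $x\ge1$, and
$$v_\alpha=1-1/\alpha,\qquad c(\alpha)=v_\alpha^{-\alpha}.$$

### 2.2. The ES Hit Function

We define the *ES hit function* by $h(x)=0$ for $x\le1$ and
$$h(x)=e+(x-1)+\int_0^1\frac{x^u-1}{u}\,w(u)\,du\quad\text{for }x>1,\qquad w(u)=\frac{\sin\pi u}{\pi}\Big(\frac{u}{1-u}\Big)^{u}.\tag{2.1}$$
It jumps to $e=2.718\ldots$ when the loss crosses the forecast. From there it is increasing and concave, with slope between $1$ and $e/2$ (Lemma B.1). For $r>0$, let
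$$V(r,y)=\tau-h(y/r),\qquad S(r,y)=\tau r+\int_r^\infty h(y/s)\,ds.\tag{2.2}$$
With $\mathbf 1_{\{x>1\}}$ in place of $h$, these are the usual identification function and loss for the VaR.

**Theorem 2.2 (Stand-Alone Elicitability).**

(i) If $F\in\mathcal P_\alpha$ and $r\ge\mathrm{VaR}_\tau(F)$, then $\mathbb E\,h(L/r)=\tau\,(\mathrm{ES}_\tau(F)/r)^\alpha$.

(ii) On $\mathcal P$, the function $V$ is a strict identification function for the ES, and $S$ is a strictly consistent loss which is convex in $r$.

(iii) Let $I\subset(1,\infty)$ be uncountable, and let $\tilde V$ be any identification function for the ES on $\bigcup_{\alpha\in I}\mathcal P_\alpha$. Then for each $r>0$ there is a constant $a(r)$ such that $\tilde V(r,y)=a(r)V(r,y)$ for Lebesgue-almost all $y$.

The proof of this theorem, and of all other results in this section, is given in Appendix A.

Part (ii) permits ranking ES forecasters by their average loss, with no VaR forecasts involved. It also makes $h(y/r)/\tau$ a backtest e-statistic for the ES alone on $\mathcal P$, whereas Wang et al. (2026) show that none exists on all integrable distributions. By part (iii), no quantile or expectile can play the role of $h$, even on a short interval of tail indices.

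### 2.3. Beyond Pareto Tails

For any $F$, the function $H(r)=\mathbb E\,h(L/r)$ is continuous and decreases from $\infty$ to $0$, strictly so while it is positive. Let $R_\tau(F)$ be the unique solution of $H(r)=\tau$. It minimizes $\mathbb E[S(r,L)-S(1,L)]$, so it is the functional that $S$ elicits in general.

**Theorem 2.3 (Asymptotic Elicitability).** Let $F$ belong to the max-domain of attraction of an extreme value distribution with index $\xi\in[0,1)$. Then, as $\tau\to0$,
$$\frac{\mathbb E\,h(L/\mathrm{ES}_\tau)}{\tau}\to1\qquad\text{and}\qquad\frac{R_\tau-\mathrm{ES}_\tau}{\mathrm{ES}_\tau-\mathrm{VaR}_\tau}\to0 .$$

In particular, $R_\tau/\mathrm{ES}_\tau\to1$. The finer normalization matters for light tails, where the VaR itself is equivalent to the ES.

At a fixed level, the sign of the error is governed by the curvature of $\varphi(s)=\log\mathrm{VaR}_{\tau e^{-s}}(F)$, $s\ge0$. This function is affine exactly when $F\in\mathcal P$.

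**Theorem 2.4 (Sign of the Error).** Let $\mathrm{VaR}_\tau(F)>0$. If $\varphi$ is concave, then $R_\tau(F)\ge\mathrm{ES}_\tau(F)$. If $\varphi$ is convex, then $R_\tau(F)\le\mathrm{ES}_\tau(F)$. In either case, equality holds only for $F\in\mathcal P$.

The concave case applies whenever $\log L$ has a log-concave density on $\{L>0\}$. This covers the centered normal and Student laws and the lognormal, Weibull and gamma laws. For all of them, *every* underestimation of the ES pushes the expected hit above $\tau$. The convex case contains mixtures of power tails.

The next result marks the limit of exact identification.

**Corollary 2.5.** The ES is not identifiable on the class of all distributions whose excess over the VaR is generalized Pareto with arbitrary scale and shape $\xi\in(0,1)$.

Departures from the Pareto form must therefore be treated as misspecification. Fix $\alpha_0>2$ and $\theta\in(2/\alpha_0,1)$. For $0\le\delta\le\theta/8$, let $\mathcal P(\delta)$ be the class of all $F$ with $v=\mathrm{VaR}_\tau(F)>0$ such that, for some index $\alpha\ge\alpha_0$,
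$$\big|\bar F(vx)/\tau-x^{-\alpha}\big|\le\delta\,x^{-\theta\alpha}\qquad\text{for all }x\ge1.\tag{2.3}$$
By Potter's bounds, a regularly varying tail of index $\alpha\ge\alpha_0$ satisfies (2.3) with $\delta\to0$ as $\tau\to0$. Location-scale Student laws with degrees of freedom in $[\alpha_0,\nu_1]$ and a bounded ratio of location to scale satisfy it uniformly with $\delta=O(\tau^{1/\nu_1})$.

We write $F_t\in\mathcal P(\delta)$ if (2.3) holds almost surely with an $\mathcal F_{t-1}$-measurable index $\alpha_t$.

### 2.4. The Hit Backtests

An example shows what a hidden tail index does to a test that reconstructs the VaR. Let $r_t$ be i.i.d. and non-degenerate. Each day the forecaster sees an independent fair coin which selects one of two indices, and $L_t/r_t$ is Pareto with that index and with ES equal to one. The forecasts are correct.

The tester, however, sees a pure scale process whose innovation is the mixture of the two Pareto laws. Since their VaRs differ, the mixture has an ES of $\bar e>1$ (see the proof of Theorem 2.9), and $\bar e$ does not depend on $\tau$ once $\tau$ is small. The pseudo-true ES parameter of the Strict ESR regression is then $(0,\bar e)$, so a consistent test of the value $(0,1)$ rejects the correct forecasts.

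In the same example, the *ES hit sequence*
$$h_t=h(L_t/r_t)$$
has conditional mean exactly $\tau$. We base three strict backtests on it.

**The Regression Hit Backtest.** This is the score test of $(\gamma_1,\gamma_2)=(0,1)$ in the Mincer–Zarnowitz equation $\mathrm{ES}_t=\gamma_1+\gamma_2r_t$. With $W_t=(1/r_t,1)^\top$, the statistic is
$$T_{\mathrm R}=\Big(\sum_t(h_t-\tau)W_t\Big)^{\!\top}\Big(\sum_t(h_t-\tau)^2W_tW_t^\top\Big)^{-1}\Big(\sum_t(h_t-\tau)W_t\Big).$$

**The Intercept Hit Backtest.** This one-sided test detects underestimation through large values of
$$T_{\mathrm I}=\sum_t(h_t-\tau)\Big/\Big(\sum_t(h_t-\tau)^2\Big)^{1/2}.$$

**The Sequential Hit Backtest.** Following the betting construction of Wang et al. (2026), choose $\lambda_s\in[0,1/\tau]$ from past observations and set
$$M_t=\prod_{s\le t}\big\{1+\lambda_s(h_s/b_\delta-\tau)\big\},\qquad b_\delta=e^{2\delta/\theta}+4\delta .$$
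At level $\eta$, the test rejects as soon as $M_t\ge1/\eta$.

None of these statistics involves an estimate of a quantile, a density or a tail index.

### 2.5. Asymptotic Theory under Tail Misspecification

Consider a general linear model $\mathrm{ES}_t=W_t^\top\gamma_0$ and the stand-alone M-estimator
$$\hat\gamma_T\in\arg\min_{\gamma\in\Gamma}\sum_{t=1}^TS(W_t^\top\gamma,L_t).$$
Unlike the joint regressions of Dimitriadis and Bayer (2019) and Patton et al. (2019), this is a convex program with no quantile equation. The process, the level $\tau\le1/4$ and the distance $\delta$ may all depend on $T$. We write $k=T\tau$ and $\kappa_q(\alpha)=\mathbb E\,h(X_\alpha)^q/c(\alpha)$.

**Assumption 2.6.** For some constant $K$:

- (A1) $F_t\in\mathcal P(\delta)$ for all $t$, where $k\to\infty$ and $\sqrt k\,\delta\to0$.
- (A2) $\mathrm{ES}_t=W_t^\top\gamma_0$, where $W_t$ is $\mathcal F_{t-1}$-measurable with $\|W_t\|\le K$. The point $\gamma_0$ is interior to a compact convex set $\Gamma$ on which $W_t^\top\gamma\ge1/K$.
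- (A3) $T^{-1}\sum_t(\kappa_2(\alpha_t)-\tau)W_tW_t^\top$ converges in probability to a constant positive definite matrix $\Sigma$.
- (A4) $\alpha_t\le K$, and $T^{-1}\sum_t\alpha_tW_tW_t^\top/\mathrm{ES}_t$ converges in probability to a constant positive definite matrix $\Lambda$.

Condition (A1) includes a fixed $\tau$ with exact Pareto tails. For $\tau\to0$, it is the usual bias condition of extreme value statistics. The conditional VaR need not be a function of anything observed.

**Theorem 2.7 (Stand-Alone ES Regression).** Let $V_t=V(\mathrm{ES}_t,L_t)$. Under (A1)–(A3),
$$k^{-1/2}\sum_tV_tW_t\xrightarrow{d}\mathcal N(0,\Sigma)\qquad\text{and}\qquad k^{-1}\sum_tV_t^2W_tW_t^\top\xrightarrow{\mathbb P}\Sigma.$$
If (A4) holds as well, then $\sqrt k\,(\hat\gamma_T-\gamma_0)\xrightarrow{d}\mathcal N(0,\Lambda^{-1}\Sigma\Lambda^{-1})$.

Since $\mathcal P(\delta)$ is scale invariant, we may apply the theorem to $L_t/r_t$. The null distributions of the first two tests follow at once.

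**Corollary 2.8.** Let $r_t=\mathrm{ES}_t$ for all $t$. If (A1)–(A3) hold for the losses $L_t/r_t$ with $W_t=(1/r_t,1)^\top$, then $T_{\mathrm R}\xrightarrow{d}\chi^2_2$. If they hold with $W_t=1$, then $T_{\mathrm I}\xrightarrow{d}\mathcal N(0,1)$.

### 2.6. Optimality of the Backtests

We first show that no strict backtest can have a better order of dependence on $\delta$ and $k$. Let $\mathbb H_0(\delta)$ contain all processes with $F_t\in\mathcal P(\delta)$ and $\mathrm{ES}_t\le r_t$ for all $t$. Let $\mathbb H_1(\delta,\varepsilon)$ contain those with $F_t\in\mathcal P(\delta)$ and $\mathrm{ES}_t\ge(1+\varepsilon)r_t$ for all $t$. Neither stationarity nor mixing is assumed.

**Theorem 2.9 (Finite-Sample Validity and Minimax Rate).** Let $\eta\in(0,1/3)$. There are constants $C_*,c_*>0$, depending only on $(\alpha_0,\theta,\eta)$, such that the following holds for all $\tau\le1/4$, $k\ge1$ and $\varepsilon\in(0,1]$.

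(i) Under $\mathbb H_0(\delta)$, we have $\mathbb P(\sup_tM_t\ge1/\eta)\le\eta$.

(ii) If $\lambda_s=k^{-1/2}$ and $\varepsilon\ge C_*(\delta+k^{-1/2})$, then $\mathbb P(M_T\ge1/\eta)\ge1-\eta$ throughout $\mathbb H_1(\delta,\varepsilon)$.

(iii) If $\varepsilon\le c_*(\delta+k^{-1/2})$, then every strict backtest with level $\eta$ on $\mathbb H_0(0)$ has power at most $2\eta$ against some process in $\mathbb H_1(\delta,\varepsilon)$.

For exact Pareto tails, the constant is optimal too. Fix $\tau$ and let $\mathcal M$ be the set of mixtures of members of $\mathcal P(0)$ whose ES equals one. An i.i.d. sample from $P\in\mathcal M$ is what the tester sees when the forecaster knows each day's component and correctly reports $r_t=1$.

**Theorem 2.10 (Local Power Envelope).** Let $P=\int F_\alpha\,\pi(d\alpha)$, where $\pi$ is an atomless law on $[\alpha_0,\infty)$ and each $F_\alpha\in\mathcal P_\alpha$ has ES equal to one and a positive density on $\mathbb R$. Let $p$ be the density of $P$, and let $Q_T$ be laws whose densities satisfy
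$$\int\big\{\sqrt T(\sqrt{q_T}-\sqrt p)-\tfrac12g\sqrt p\big\}^2\to0$$
for some $g\in L^2(P)$. Suppose that $\Delta=\mathrm{Cov}_P(g,h)/\mathrm{sd}_P(h)\ge0$.

Then every sequence of strict backtests whose size over $\mathcal M$ has upper limit at most $\eta$ has asymptotic power at most $1-\Phi(\Phi^{-1}(1-\eta)-\Delta)$ against i.i.d. samples from $Q_T$. The Intercept Hit Backtest meets the size condition and attains this bound.

### 2.7. Other Tail Risk Measures

For a probability measure $\mu$ on $(0,1]$ that is not concentrated at $1$, let
$$\rho_\mu(F)=\int\mathrm{VaR}_{\tau u}(F)\,\mu(du),\qquad m(z)=\int u^{-z}\,\mu(du).$$
The ES corresponds to the uniform measure, with $m(z)=1/(1-z)$. Fix $\bar\alpha\ge1$ such that $m(z)<\infty$ for real $z<1/\bar\alpha$. Let $D=\{z\in\mathbb C:\mathrm{Re}(1/z)>\bar\alpha\}$, which is the open disc with diameter $(0,1/\bar\alpha)$.

**Theorem 2.11 (Existence of Hit Functions).** The following are equivalent.

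(a) There is a measurable $g$, not almost everywhere constant, with $\mathbb E\,g(L/\rho_\mu(F))=\tau$ for all $F\in\bigcup_{\alpha>\bar\alpha}\mathcal P_\alpha$.

(b) The function $m$ has no zero in $D$.

In this case, $g$ can be chosen so that $\mathbb E\,g(L/r)=\tau(\rho_\mu(F)/r)^\alpha$ for all $r\ge\mathrm{VaR}_\tau(F)$. If $-\log U$ is infinitely divisible for $U\sim\mu$, then (b) holds, and on this class $\rho_\mu$ is identifiable and elicitable by a convex loss.

For the Range VaR, $\mu$ is uniform on $[a,1]$ and all zeros of $m$ have real part $1$, so a hit function exists. The last assertion covers all beta measures, and thus the expected maximum of $n$ independent tail losses and the proportional hazard risk measures of the tail.

The criterion can also fail. If $\mu$ has two atoms, at $1$ and $e^{-\ell}$, with weights in the ratio $e^\pi:1$, then $m$ vanishes at $\pi(1+i)/\ell$. For $\ell>2\pi\bar\alpha$, this average of two quantiles is not identifiable even on Pareto tails.

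## 3. Numerical Illustration

Theorem 2.3 is a limit result, so we check its accuracy at $\tau=2.5\%$. Lemma B.1 gives
$$H(r)\le B(r)=\tfrac e2\big\{\bar F(r)+\mathbb E[L\mathbf 1_{\{L>r\}}]/r\big\}.$$
For the normal, $t_4$ and $t_2$ laws, the partial mean equals $\Phi'(r)$, $4(4+r^2)^{-3/2}$ and $(2+r^2)^{-1/2}$, respectively. The table evaluates these closed forms.

| Loss | VaR | ES | $\mathbb P(L>\mathrm{ES})$ | $B(1.02\,\mathrm{ES})$ |
|---|---|---|---|---|
| Normal | 1.960 | 2.338 | 0.97% | 2.49% |
| Student $t_4$ | 2.776 | 3.994 | 0.81% | 2.46% |
| Student $t_2$ | 4.303 | 8.832 | 0.63% | 2.48% |

The last column is below $\tau$. Together with Theorem 2.4, this gives $\mathrm{ES}_\tau<R_\tau<1.02\,\mathrm{ES}_\tau$ in all three cases, although the ratio of VaR to ES ranges from $0.49$ to $0.84$.

The remaining gap matters in long samples, where an uncorrected hit test eventually rejects correct forecasts for these laws. Applying the sequential test with $\delta=0$ to $1.02\,r_t$ restores finite-sample validity for arbitrary switching among the three laws, with arbitrary scales.

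## 4. Conclusion

The ES has a hit sequence and a convex loss of its own. They are exact for Pareto tails of any index above one, and asymptotically exact on the domains of attraction with $0\le\xi<1$. Within this scope, the stand-alone regression and the strict backtests sought by Bayer and Dimitriadis (2022) exist without any model for the dynamics of the VaR.

Some restriction on the tail is necessary. Exact identification fails for three-parameter generalized Pareto tails, and a departure of size $\delta$ from the Pareto form costs every strict backtest a margin of order $\delta$. We have not studied the small-sample accuracy of the normal and $\chi^2$ approximations.

## Appendix A. Proofs

**Proof of Theorem 2.2.** (i) For $r\ge v$, the event $\{L>r\}$ has probability $\tau(v/r)^\alpha$. Given this event, $L/r$ is distributed as $X_\alpha$. Lemma B.1 yields $H(r)=\tau(v/r)^\alpha c(\alpha)=\tau(\mathrm{ES}_\tau/r)^\alpha$.

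(ii) For $r<v$ we have $H(r)\ge H(v)=\tau c(\alpha)>\tau$. Hence $\tau-H(r)$ has the sign of $r-\mathrm{ES}_\tau$ for every $r>0$. By Tonelli's theorem, $\mathbb E\,S(r,L)=\tau r+\int_r^\infty H$, which is finite and has derivative $\tau-H(r)$. The loss is convex because its derivative $V(r,y)$ is nondecreasing in $r$.

(iii) Fix $r$ and put $u(y)=\tilde V(r,ry)$. Take $\alpha\in I$ and a bounded interval $J\subset(-\infty,v_\alpha)$. The law $(1-\tau)\,\mathrm{Unif}(J)+\tau\,\mathrm{Law}(v_\alpha X_\alpha)$ lies in $\mathcal P_\alpha$ and has ES equal to one, so $u$ has mean zero under it. Thus $u$ has the same average on all such $J$, and is almost everywhere constant on $(-\infty,v_\alpha)$. Lemma B.2 completes the proof. ∎

**Proof of Theorem 2.3.** Let $\xi=1/\alpha>0$. Then $\bar F$ is regularly varying with index $-\alpha$, and $v\to\infty$. Fix $\alpha'\in(1,\alpha)$. Potter's bounds give $\bar F(vx)/\bar F(v)\le2x^{-\alpha'}$ for all $x\ge1$ and large $v$. By (B.1) and dominated convergence, for each $y\ge1$,
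$$\frac{H(vy)}\tau=\int\frac{\bar F(vyx)}{\bar F(v)}\,dh(x)\to c(\alpha)y^{-\alpha},\qquad\text{and}\qquad\frac{\mathrm{ES}_\tau}v\to\frac\alpha{\alpha-1}.$$
The first limit is continuous and strictly decreasing in $y$, and equals one at $y=\alpha/(\alpha-1)$. Both claims follow because $H$ is monotone.

Now let $\xi=0$, and let $a=\mathrm{ES}_\tau-v$ be the mean excess over $v$. Then $\bar F(v+ay)/\tau\to e^{-y}$ for all real $y$ (de Haan and Ferreira, 2006, Theorem 1.2.5).

We also have $a/v\to0$. For a finite endpoint $x^*>0$, this follows from $a\le x^*-v$. For an infinite endpoint, the limit above forces $v+ay\to\infty$ for every $y<0$, which gives the same conclusion.

For $r=v+ay$ with $y\ge0$, Lemma B.1 gives
$$0\le H(r)-e\bar F(r)\le\frac e2\,\frac{\mathbb E(L-r)^+}{r}\le\frac e2\,\frac{\tau a}v .$$
Hence $H(v+ay)/\tau\to e^{1-y}$. The ES corresponds to $y=1$, and monotonicity of $H$ again gives both claims. ∎

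**Proof of Theorem 2.4.** Let $\zeta$ be standard exponential, $\psi=\varphi-\log\mathrm{ES}_\tau$, and $X=e^{\psi(\zeta)}$. Then $X$ has the law of $L/\mathrm{ES}_\tau$ given $L>v$, so $\mathbb EX=1$ and $H(\mathrm{ES}_\tau)=\tau\,\mathbb Eh(X)$. It suffices to compare $\mathbb Eh(X)$ with one.

The function $\psi$ is strictly increasing and has a unique zero $s_0>0$. For $a\ge0$, put $q(a)=\mathbb Ee^{a(\zeta-s_0)}$. This equals $e^{-as_0}/(1-a)$ for $a<1$ and is infinite otherwise. On $[0,1)$ it is strictly convex, with $q(0)=1$ and $q'(0)=1-s_0$. There are two cases.

- If $s_0\le1$, then $q>1$ on $(0,\infty)$.
- If $s_0>1$, there is $\xi\in(0,1)$ with $q<1$ on $(0,\xi)$, $q(\xi)=1$, and $q>1$ beyond $\xi$.

In the second case, put $\ell(s)=\xi(s-s_0)$ and $Y=e^{\ell(\zeta)}$. This variable is Pareto with index $1/\xi$ and mean one. Thus $\mathbb P(Y>1)=1/c(1/\xi)$, and $\mathbb Eh(Y)=1$ by Lemma B.1.

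*Concave case.* If $s_0\le1$, then $\mathbb Eh(X)>e\cdot e^{-s_0}\ge1$. Otherwise, let $a>0$ be a supergradient of $\psi$ at $s_0$. Then $q(a)\ge\mathbb EX=1$, so $a\ge\xi$, and hence $\psi\le\ell$ on $[0,s_0]$.

By concavity, there is $s_1\in[s_0,\infty]$ such that $\psi\ge\ell$ on $(s_0,s_1)$ and $\psi\le\ell$ on $(s_1,\infty)$. Since $h'(e^{\psi(s)})$ decreases in $s$, there is $b\in[1,e/2]$ such that it is at least $b$ on the first interval and at most $b$ on the second. On $\{\zeta>s_0\}$, concavity of $h$ therefore gives
$$h(X)-h(Y)\ge h'(X)(X-Y)\ge b\,(X-Y).$$
Both $h(X)$ and $h(Y)$ vanish on $\{\zeta\le s_0\}$, and $\mathbb EX=\mathbb EY$. Hence
$$\mathbb Eh(X)-1\ge b\,\mathbb E\big[(Y-X)\mathbf 1_{\{\zeta\le s_0\}}\big]\ge0.$$

*Convex case.* A subgradient $a>0$ at $s_0$ satisfies $q(a)\le1$. Thus $s_0>1$ and $a\le\xi$, so $\psi\ge\ell$ on $[0,s_0]$. Beyond $s_0$, the difference $\psi-\ell$ is first nonpositive and then nonnegative. As before, there is $b\in[1,e/2]$ with $h(X)-h(Y)\le h'(Y)(X-Y)\le b(X-Y)$ on $\{\zeta>s_0\}$. Hence
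$$\mathbb Eh(X)-1\le b\,\mathbb E\big[(Y-X)\mathbf 1_{\{\zeta\le s_0\}}\big]\le0.$$

In both cases, equality forces $\psi=\ell$ on $(0,s_0]$. Then $\psi-\ell$ has one sign everywhere, and $\mathbb EX=\mathbb EY$ gives $\psi=\ell$. ∎

**Proof of Corollary 2.5.** The class contains $\mathcal P$, so by Theorem 2.2(iii) an identification function equals $a(r)V(r,\cdot)$ almost everywhere. The class also contains every positive multiple of $1+X_2$, for which $\varphi$ is strictly convex. Choose the multiple whose ES is $r$. Theorem 2.4 gives $\mathbb E\,V(r,L)\ne0$, and hence $a(r)=0$. The identification function is therefore not strict. ∎

**Proof of Theorem 2.7.** Fix $q$ with $2<q<\min(4,\theta\alpha_0)$. By Lemma B.3, uniformly in $t$,
$$\mathbb E_tV_t=O(\tau\delta),\qquad\mathbb E_tV_t^2=\tau\{\kappa_2(\alpha_t)-\tau+O(\delta)\},\qquad\mathbb E_t|V_t|^q=O(\tau).$$
Let $\Psi_T=k^{-1/2}\sum_tV_tW_t$. The conditional means of its terms sum to $O(\sqrt k\,\delta)$. Their conditional variances sum to $\Sigma+o_P(1)$, and their conditional $q$th absolute moments sum to $O(k^{1-q/2})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the first claim.

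Next consider $k^{-1}\sum_t(V_t^2-\mathbb E_tV_t^2)W_tW_t^\top$. By the von Bahr–Esseen inequality, each entry has an absolute moment of order $q/2$ that is $O(k^{1-q/2})$. This gives the second claim.

For the estimator, fix a vector $u$ and put $d_t=W_t^\top u/\sqrt k$. The function
$$Z_T(u)=\sum_t\{S(\mathrm{ES}_t+d_t,L_t)-S(\mathrm{ES}_t,L_t)\}$$
is convex on $\sqrt k(\Gamma-\gamma_0)$, a set which eventually contains any given ball. We have $Z_T(u)=u^\top\Psi_T+\sum_tD_t$, where
$$D_t=\int_0^{d_t}A_t(x)\,dx,\qquad A_t(x)=h\Big(\frac{L_t}{\mathrm{ES}_t}\Big)-h\Big(\frac{L_t}{\mathrm{ES}_t+x}\Big).$$
For small $x$, Lemma B.3, (A2) and (A4) give $\mathbb E_tA_t(x)=\tau\{\alpha_tx/\mathrm{ES}_t+O(x^2+\delta)\}$.

The sign of $A_t(x)$ is that of $x$, and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. Lemma B.3 with $q=2$ therefore gives $\mathbb E_tA_t(x)^2=O(\tau(|x|+\delta))$. Integrating, and using the Cauchy–Schwarz inequality for the second sum, we obtain
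$$\sum_t\mathbb E_tD_t=\tfrac12u^\top\Lambda u+o_P(1),\qquad\sum_t\mathbb E_tD_t^2=O(k^{-1/2}+\delta).$$
Thus $Z_T(u)=u^\top\Psi_T+\frac12u^\top\Lambda u+o_P(1)$ for each $u$. For convex functions with such an expansion and tight $\Psi_T$, the minimizer is $-\Lambda^{-1}\Psi_T+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). ∎

**Proof of Theorem 2.9.** (i) By monotonicity of $h$ and Lemma B.3, $\mathbb E_th_t\le\tau b_\delta$. Hence $M_t$ is a nonnegative supermartingale starting at one, and Ville's inequality applies.

(ii) Put $\tilde r_t=(1+\varepsilon)^{-1/\alpha_t}\mathrm{ES}_t\ge r_t$ and $Z_t=h(L_t/\tilde r_t)/b_\delta-\tau$. By Lemma B.3, there is a constant $C$ such that $\mathbb E_tZ_t\ge\tau(\varepsilon-C\delta)$ and $\mathbb E_tZ_t^2\le C\tau$. We have $Z_t/\sqrt k\ge-1/4$, and $\log(1+z)\ge z-z^2$ on this range. Therefore
$$\log M_T\ge\sqrt k(\varepsilon-C\delta)-N,\qquad N=\Big|k^{-1/2}\sum_t(Z_t-\mathbb E_tZ_t)\Big|+k^{-1}\sum_tZ_t^2 .$$
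Since $\mathbb EN\le\sqrt C+C$, Markov's inequality proves the claim for large $C_*$.

(iii) Either $\varepsilon\le2c_*k^{-1/2}$ or $\varepsilon\le2c_*\delta$. In both cases we take $r_t=1$ and $\alpha=\alpha_0+1$. Put $s(a,x)=(v_a/x)^a$, and define $x_0$ by $s(\alpha,x_0)=2$.

*First case.* For $z\in[1,2]$, let $F^z$ give weight $2\tau z$ to the law of $x_0X_\alpha$, and the remaining weight to the uniform law on $[-1,0]$. Then $F^z\in\mathcal P_\alpha$, and its ES is $z^{1/\alpha}$. The $\chi^2$-divergence of $F^z$ from $F^1$ is at most $4\tau(z-1)^2$. By Pinsker's inequality, the $T$-fold products are within total variation distance $(z-1)\sqrt{2k}$. For $z=(1+\varepsilon)^\alpha$ and small $c_*$, this is at most $\eta$.

*Second case.* Let $G_a$ be the Pareto law with survival function $\min\{1,\tau s(a,x)\}$. It has VaR $v_a$ and ES one. Choose $d_0\in(0,1)$ such that $\alpha-d_0>\theta\alpha$ and $1<s(a,x_0)\le4$ for $|a-\alpha|\le d_0$.

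For $d\le d_0$, let $G=(G_{\alpha-d}+G_{\alpha+d})/2$. A second-order Taylor expansion in $a$ gives
$$|\bar G(x)/\tau-s(\alpha,x)|\le Cd^2x^{-\theta\alpha}\qquad\text{for }x\ge x_0 .$$
The VaR $v$ of $G$ lies in $[v_{\alpha-d},v_{\alpha+d}]\subset(x_0,1)$. Taking $x=v$ shows that $s(\alpha,v)=1+O(d^2)$. Since $s(\alpha,vx)=s(\alpha,v)x^{-\alpha}$, it follows that $G$ satisfies (2.3) with distance $C'd^2$, where $C'$ does not depend on $\tau$.

Let $J_a(y)=y+\int_y^\infty s(a,x)\,dx$. Then $J_a(v_a)=1$ and $J_a'(v_a)=0$. On $[x_0,1]$ we have $J_a''(y)=a\,s(a,y)/y\ge a/c(a)\ge1/2$. Consequently,
$$\mathrm{ES}_\tau(G)=\frac{J_{\alpha-d}(v)+J_{\alpha+d}(v)}2\ge1+\frac{(v_{\alpha+d}-v_{\alpha-d})^2}{16}\ge1+\frac{d^2}{4\alpha^4}.$$

Take $d^2=\delta\min(d_0^2,1/C')$ and $c_*$ small. An i.i.d. sample from $G$, with its natural filtration, then belongs to $\mathbb H_1(\delta,\varepsilon)$. If the forecaster instead learns each mixture component one day in advance, the process belongs to $\mathbb H_0(0)$. The observed data have the same law in both situations, so the power is at most $\eta$. ∎

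**Proof of Theorem 2.10.** Over $\mathcal M$, the variable $h(L)$ has mean $\tau$, variance at least $\tau(e-\tau)$, and a uniformly bounded moment of some order $q>2$. Thus $T_{\mathrm I}$ is asymptotically standard normal, uniformly over $\mathcal M$.

Under $P$, the log-likelihood ratio of $Q_T^T$ to $P^T$ equals
$$T^{-1/2}\sum_tg(L_t)-\tfrac12\|g\|^2+o_P(1),\tag{A.1}$$
and $g$ has mean zero (van der Vaart, 1998, Lemma 25.14). Here $\|\cdot\|$ is the norm of $L^2(P)$. By Le Cam's third lemma, $T_{\mathrm I}\to\mathcal N(\Delta,1)$ under $Q_T$. It remains to prove the upper bound.

*Perturbations within the null.* Consider the linear space of functions $s(\alpha,y)=a(\alpha)+b(\alpha,y)$ with $a$ and $b$ bounded and measurable, such that
$$\int a\,d\pi=0,\qquad b(\alpha,y)=0\ \text{ for }y\ge v_\alpha,\qquad\int b(\alpha,y)\,dF_\alpha(y)=0 .$$
For large $T$, multiplying the joint law of $(\alpha,L)$ by $1+s/\sqrt T$ changes only the mixing law and the bodies of the components. Hence $P_{T,s}=(1+\bar s/\sqrt T)P$ lies in $\mathcal M$, where $\bar s=\mathbb E[s\mid L]$.

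*The orthogonal complement.* Let $u\in L^2(P)$ have mean zero and be orthogonal to every $\bar s$. Taking $b=0$ shows that $\int u\,dF_\alpha=0$ for $\pi$-almost all $\alpha$. Next take $a=0$ and
$$b(\alpha,y)=\mathbf 1_A(\alpha)\,\mathbf 1_{\{y<v_\alpha\}}\{\mathbf 1_J(y)-F_\alpha(J\mid L<v_\alpha)\},$$
where $A$ is a Borel set and $J$ is an interval with rational endpoints. For $\pi$-almost all $\alpha$, the function $u$ is then uncorrelated with every $\mathbf 1_J$ under the body of $F_\alpha$. It is therefore almost everywhere constant on $(-\infty,v_\alpha)$. As $\pi$ is atomless, Lemma B.2 shows that $u$ is a multiple of $h-\tau$.

It follows that the component of $g$ orthogonal to $h-\tau$ is an $L^2$-limit of functions $\bar s$. Thus $\inf_s\|g-\bar s\|\le\Delta$.

*The bound.* Put $\sigma_s=\|g-\bar s\|$. Apply (A.1) to both $Q_T$ and $P_{T,s}$. By Le Cam's third lemma, the log-likelihood ratio of $Q_T^T$ to $P_{T,s}^T$ tends to $\mathcal N(-\sigma_s^2/2,\sigma_s^2)$ under $P_{T,s}$. The Neyman–Pearson lemma bounds the asymptotic power by $1-\Phi(\Phi^{-1}(1-\eta)-\sigma_s)$. Taking the infimum over $s$ finishes the proof. ∎

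**Proof of Theorem 2.11.** On $\mathcal P_\alpha$ we have $\rho_\mu=v\,m(1/\alpha)$. Put $c_\mu(\alpha)=m(1/\alpha)^\alpha$. The function $m$ is analytic on $\{\mathrm{Re}\,z<1/\bar\alpha\}$, which contains $D$ and the origin.

*(a) implies (b).* Consider laws with $\rho_\mu=1$. Their VaR $1/m(1/\alpha)$ is below one and tends to one as $\alpha\to\infty$. Varying the body as in the proof of Theorem 2.2(iii) shows that $g$ equals a constant $g_0$ almost everywhere on $(-\infty,1)$. Condition (a) then reads
$$(\tau-g_0)\,c_\mu(\alpha)=\tau\alpha\int_1^\infty(g(y)-g_0)\,y^{-\alpha-1}dy,\qquad\alpha>\bar\alpha.$$
If $g_0=\tau$, uniqueness of the Mellin transform makes $g$ constant, which is excluded. Hence $c_\mu$ extends analytically to $\{\mathrm{Re}\,\alpha>\bar\alpha\}$, and $C(z)=c_\mu(1/z)$ is analytic on $D$.

On the real diameter, $\log m=z\log C$. Differentiating this relation shows that there $\log m$ coincides with
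$$f(z)=z\,\{m'(z)/m(z)-zC'(z)/C(z)\},$$
which is meromorphic on $D$. By the identity theorem, $m=e^f$ away from the poles of $f$. A pole of $f$ would be an essential singularity of $m$. So $f$ has no poles, and $m$ has no zeros in $D$.

*(b) implies (a).* For small $\epsilon>0$, the function $m$ has no zero on the simply connected set $D\cup\{|z|<\epsilon\}$. Take the branch of $\log m$ that vanishes at zero. Then $C(z)=\exp\{z^{-1}\log m(z)\}$ is analytic on this set. Write $\sum_nb_nz^n$ for its Taylor series at zero.

Thus $c_\mu(\alpha)=C(1/\alpha)$ is analytic outside the compact set $\{|\alpha|\le1/\epsilon,\ \mathrm{Re}\,\alpha\le\bar\alpha\}$. Define
$$G(s)=\sum_{n\ge0}\frac{b_ns^n}{n!}=\frac1{2\pi i}\oint e^{\alpha s}c_\mu(\alpha)\frac{d\alpha}\alpha ,$$
where the contour surrounds that compact set. For any $\alpha'>\bar\alpha$, the contour can be placed in $\{\mathrm{Re}\,\alpha\le\alpha'\}$. Hence $G(s)=O(e^{\alpha's})$ for $s\ge0$.

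Termwise integration gives $\alpha\int_0^\infty G(s)e^{-\alpha s}ds=c_\mu(\alpha)$ for large $\alpha$, and analyticity extends this to all $\alpha>\bar\alpha$. The function $g(x)=\mathbf 1_{\{x>1\}}G(\log x)$ thus satisfies $\mathbb E\,g(X_\alpha)=c_\mu(\alpha)$. The stated identity, and with it (a), follows as in Theorem 2.2(i).

*The infinitely divisible case.* The Lévy–Khintchine formula for a nonnegative variable gives $\log m(z)=az+\int_0^\infty(e^{zx}-1)\Pi(dx)$ on $\{\mathrm{Re}\,z<1/\bar\alpha\}$, with $a\ge0$. So (b) holds, all $b_n$ are nonnegative, and $g$ is nondecreasing. Since $c_\mu(\alpha)>1$, the proof of Theorem 2.2(ii) applies with $g$ in place of $h$. ∎

## Appendix B. Technical Proofs

If $f$ is nondecreasing, left-continuous and zero on $(-\infty,1]$, then Tonelli's theorem gives
$$\mathbb E\,f(L/r)=\int_{[1,\infty)}\bar F(rx)\,df(x).\tag{B.1}$$

**Lemma B.1.** On $(1,\infty)$, the function $h$ is concave, with $h(1+)=e$ and $1\le h'\le e/2$. For every $\alpha>1$, we have $\mathbb E\,h(X_\alpha)=c(\alpha)$. In particular, $c$ is decreasing and $c\ge e$.

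*Proof.* For completeness, we derive the representation of Alzer and Berg (2002). With the principal logarithm, $c(z)=\exp\{z\log(z/(z-1))\}$ is analytic on $\mathbb C\setminus[0,1]$. Put $f(z)=c(z)-e-1/(z-1)$. This function behaves as follows.

- At infinity, $f(z)=(e/2-1)/z+O(z^{-2})$.
- Near $0$, it is bounded.
- Near $1$, we have $c(z)=\frac z{z-1}\exp\{(z-1)\log\frac z{z-1}\}$, so $f(z)=O(\log(1/|z-1|))$.
- For $u\in(0,1)$, we have $c(u\pm i0)=(u/(1-u))^ue^{\mp i\pi u}$, so $f(u-i0)-f(u+i0)=2\pi i\,w(u)$.

Cauchy's formula, with a contour shrinking onto $[0,1]$, now gives
$$c(z)=e+\frac1{z-1}+\int_0^1\frac{w(u)}{z-u}\,du,\qquad\text{and hence}\qquad\int_0^1w(u)\,du=\frac e2-1.$$
For $0<u\le1$ we have $\mathbb E(X_\alpha^u-1)/u=1/(\alpha-u)$. Inserting this into (2.1) gives $\mathbb E\,h(X_\alpha)=c(\alpha)$. Finally, $h'(x)=1+\int_0^1x^{u-1}w(u)\,du$ decreases from $e/2$ to $1$. ∎

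**Lemma B.2.** Let $I\subset(1,\infty)$ be uncountable and let $u$ be measurable. Suppose that for each $\alpha\in I$, the function $u$ is almost everywhere constant on $(-\infty,v_\alpha)$ and has mean zero under some absolutely continuous member of $\mathcal P_\alpha$ with ES equal to one. Then $u$ is almost everywhere a multiple of $\tau-h$.

*Proof.* The half-lines overlap, so the constants share one value $u_0$. Put $\tilde u=u-(u_0/\tau)(\tau-h)$. For each $\alpha\in I$, this function vanishes almost everywhere below $v_\alpha$, and it has mean zero by Theorem 2.2(i). Hence $\int_0^\infty\tilde u(y)y^{-\alpha-1}dy=0$ on $I$, with absolute convergence.

Choose $\alpha_1\in I$ such that $I\cap(\alpha_1,\infty)$ is uncountable. Since $\tilde u$ vanishes near zero, the integral is analytic on $\{\mathrm{Re}\,\alpha>\alpha_1\}$. It has uncountably many zeros there, so it vanishes identically. Uniqueness of the Mellin transform gives $\tilde u=0$ almost everywhere. ∎

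**Lemma B.3.** Let $F\in\mathcal P(\delta)$ have index $\alpha$. Then $\mathbb E\,h(L/\mathrm{ES}_\tau)\le\tau b_\delta$. Moreover, for $1\le q<\theta\alpha_0$ there is $C=C(\alpha_0,\theta,q)$ such that $\kappa_q(\alpha)\le C$ and, whenever $(\mathrm{ES}_\tau/r)^\alpha\le2$,
$$\big|\mathbb E\,h(L/r)^q/\tau-\kappa_q(\alpha)(\mathrm{ES}_\tau/r)^\alpha\big|\le C\delta.$$

*Proof.* Let $r_0=v\alpha/(\alpha-1)$, so that $r_0^\alpha=c(\alpha)v^\alpha$. Integrating (2.3) gives $|\mathrm{ES}_\tau-r_0|\le v\delta/(\theta\alpha-1)$. Both numbers are at least $v$, and $\theta\alpha>2$. Hence
$$\alpha\,|\log(r_0/\mathrm{ES}_\tau)|\le2\delta/\theta\le1/4.\tag{B.2}$$
If $(\mathrm{ES}_\tau/r)^\alpha\le2$, then $(v/r)^\alpha\le2e^{1/4}/c(\alpha)<1$, so $r>v$. We may therefore insert (2.3) into (B.1) with $f=h^q$, which yields
$$\big|\mathbb E\,h(L/r)^q/\tau-\kappa_q(\alpha)(r_0/r)^\alpha\big|\le\delta\,\mathbb E\,h(X_{\theta\alpha})^q.$$
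For $q=1$, we have $\kappa_1=1$ and the right side is at most $c(2)\delta=4\delta$. Together with (B.2), this proves the first claim.

For general $q$, the bound $h(x)\le ex$ on $(1,\infty)$ shows that $\mathbb E\,h(X_{\theta\alpha})^q$ and $\kappa_q(\alpha)$ are bounded uniformly in $\alpha\ge\alpha_0$. By (B.2), replacing $r_0$ with $\mathrm{ES}_\tau$ adds an error of order $\delta$. ∎
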